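# A Regularized SQP Method with Improved Worst-Case Complexity for Degenerate Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theorem of Gill and Robinson for stabilized sequential quadratic programming (SQP) needs no constraint qualification, but it does not bound the work required and it allows an infinite run. A modified method is proposed in which the bounds are treated by a barrier term and steps are measured in a norm that involves the constraint Jacobian. An iteration requires at most one Hessian of the Lagrangian and four Cholesky factorizations.

Suppose that, near the iterates, the objective and the first two derivatives of the problem functions are bounded and the second derivatives are Lipschitz continuous. For tolerances $0<\epsilon\le\delta\le1$, the method stops after $O(\delta^{-1/3}\epsilon^{-5/3})$ iterations with an $\epsilon$-KKT point or a certificate of local infeasibility of accuracy $O(\delta)$. No constraint qualification is used. For $\delta=\epsilon$ the bound is $O(\epsilon^{-2})$, which no deterministic method can improve uniformly in the dimension. For fixed $\delta$ it is $O(\epsilon^{-5/3})$. It falls to $O(\epsilon^{-3/2})$ if, in addition, the iterates lie in a compact set at whose feasible points the constraints satisfy an error bound on every face of the orthant. Hölder continuous second derivatives are also treated.

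**Key words.** Nonlinear programming, regularized SQP, stabilized SQP, augmented Lagrangian, degenerate constraints, error bounds, worst-case complexity.

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55, 90C60

## 1. Introduction

We study the work needed to solve, to a given accuracy, the problem

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0,$$

in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have two continuous derivatives. The problem may be nonconvex or infeasible, and its constraint gradients may be dependent.

Stabilized SQP methods were introduced to retain fast local convergence when the constraint gradients are dependent (see [9, 21], and [22] for recent work). Gill and Robinson [14] globalized such a method using a primal-dual augmented Lagrangian. Their main result, Theorem 3.2 of [14], assumes bounded iterates and uniformity conditions on the Hessian approximations. It states that the method either stops at an approximate first-order solution or approximately solves an infinite sequence of augmented Lagrangian subproblems. The second outcome is excluded if the linear independence constraint qualification (LICQ) holds at all limit points. Later work gives weaker constraint qualifications, termination at infeasible stationary points, second-order conditions and superlinear local rates [12, 13, 18], as well as extensions to manifolds [23]. These results are asymptotic.

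Iteration bounds are available for other methods. For unconstrained problems with a Lipschitz Hessian, the optimal dimension-independent order is $\epsilon^{-3/2}$ [4]. This order carries over to regular equality constraints (see [1, 8]). Without full rank, the results known to us are weaker.

- The two-phase method of Cartis, Gould and Toint [5] needs $O(\epsilon^{-2})$ evaluations for a scaled KKT condition with equal primal and dual tolerances.
- For unscaled conditions, the second-order bounds of Birgin et al. [3] range from $O(\epsilon^{-2})$ to $O(\epsilon^{-7/2})$, according to the treatment of degeneracy. Larger exponents are obtained for the Newton-CG augmented Lagrangian method of [16].
- The closest result is that of Hinder and Ye [17]. Starting from a strictly feasible point of an inequality constrained problem, their interior method finds an approximate Fritz John point by solving $O(\epsilon^{-7/4})$ trust-region subproblems.

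If only evaluations are counted, the order $\epsilon^{-3/2}$ is available for an exact penalty function [6]. However, each subproblem is then a nonconvex problem involving quadratic models of all the constraints, and its cost is not included.

This paper replaces the alternative in the theorem of Gill and Robinson by finite termination with an explicit bound, for a method whose iterations consist of a fixed number of matrix factorizations. Assume that $f$ and the first two derivatives of $f$ and $c$ are bounded near the iterates, with Lipschitz second derivatives. Let $\epsilon$ be the optimality tolerance and $\delta\in[\epsilon,1]$ the infeasibility tolerance. We prove the following.

1. With no constraint qualification, the method stops within $O(\delta^{-1/3}\epsilon^{-5/3})$ iterations at an $\epsilon$-KKT point or an $O(\delta)$-infeasible point (Theorem 3.2). For $\delta=\epsilon$ this order is optimal among dimension-independent bounds for deterministic methods (Theorem 5.1).
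2. Suppose that the iterates lie in a compact set that contains no infeasible stationary point, and that an error bound holds at its feasible points. Then, for small fixed $\delta$, an $\epsilon$-KKT point is found in $O(\epsilon^{-5/3})$ iterations (Corollary 3.1). The smallest earlier exponent that we know of for degenerate constraints and iterations of comparable cost is the $7/4$ of [17]. That method keeps its iterates feasible, which ours does not.
3. If the error bound in item 2 holds on every face of the orthant, the count is $O(\epsilon^{-3/2})$ (Theorem 4.1). This condition is weaker than the relaxed constant rank constraint qualification, and hence weaker than LICQ.

The results concern a modified method, not the algorithm of [14] itself. In particular, the bounds are moved from the subproblem into a barrier term, and no superlinear local rate is claimed.

Several ingredients come from earlier work. The merit function is of the penalty-barrier type (see [11]). The use of affine scaling, regularized Newton steps and negative curvature to obtain complexity bounds for barrier functions follows [15, 20]. Second-order corrections go back to Fletcher [10]. From [17] we take the idea of estimating errors through the Lagrangian and testing optimality with multipliers from a linear system. The improvement comes from including the scaled Jacobian in the norm that restricts the step, and from a regularized correction that can be analyzed without full rank.

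Section 2 describes the method and Section 3 gives the general bound. Section 4 treats error bounds on faces, Section 5 gives the lower bound, and Section 6 lists open questions.

### 1.1. Notation and terminology

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $X=\operatorname{diag}(x)$. We write $g$ for the gradient of $f$ and $J$ for the Jacobian of $c$. The Lagrangian is $L(x,y)=f(x)-y^Tc(x)$, with Hessian $H(x,y)$ in $x$. For an index set $F$, the subvector $x_F$ and the column submatrix $J_F$ have their usual meanings, and $\mathcal A(x)=\{i:x_i=0\}$. Functions without arguments are evaluated at the current iterate $x$. A superscript $+$ indicates evaluation at the trial point $x^+$.

### 1.2. Background

A point $x\ge0$ is an *$\epsilon$-KKT point* if there are $y$ and $z\ge0$ with

$$\|c\|\le\epsilon,\qquad \|g-J^Ty-z\|\le\epsilon,\qquad x_iz_i\le\epsilon\ \text{ for all } i. \tag{1.1}$$

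These conditions are not scaled by the size of $y$. The residual used in [14] is $r_{\rm opt}(x,y)=(c,\ \min(x,g-J^Ty))$. If (1.1) holds with $x_iz_i\le\epsilon^2$, then $\|r_{\rm opt}\|_\infty\le2\epsilon$.

A point $x\ge0$ is an *infeasible stationary point* if $c\ne0$ and $\min(x,J^Tc)=0$. It is *$\delta$-infeasible* if $c\ne0$ and there are $w$ and $z\ge0$ with

$$\Big\|w-\frac{c}{\|c\|}\Big\|\le\min(\tfrac12,\sqrt\delta),\qquad \|J^Tw-z\|\le\delta,\qquad x_iz_i\le\delta\|c\|\ \text{ for all } i. \tag{1.2}$$

This is an approximate Farkas certificate. It implies that any $p$ with $c+Jp=0$ and $x+p\ge0$ satisfies $\|p\|\ge(1/(2\delta)-n)\|c\|$. For $\delta=0$ it reduces to infeasible stationarity.

The *error bound* holds at a feasible point $x^*$ if, for some $\kappa$, every $x\ge0$ near $x^*$ is within distance $\kappa\|c(x)\|$ of the feasible set. It is implied by the Mangasarian–Fromovitz constraint qualification.

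Apart from the bounds on the variables, the subproblem of [14] has the form

$$\underset{d,\,y}{\text{minimize}}\ \ \hat g^Td+\tfrac12d^T\hat Hd+\tfrac12\mu^R\|y\|^2\quad\text{subject to}\quad c+Jd+\mu^R(y-\tilde y)=0, \tag{1.3}$$

where $\mu^R>0$ and $\tilde y$ is a multiplier estimate. This quadratic program (QP) has a unique solution if $\hat H+J^TJ/\mu^R$ is positive definite.

## 2. A Regularized SQP Algorithm

The iterations are grouped into *stages*. Each stage has a tolerance $\eta$ and a multiplier estimate $y^E$ with $\|y^E\|\le y_{\max}$. A radius $r$ is adjusted as the iterations proceed. The penalty and barrier parameters are

$$\mu=\delta\eta,\qquad \tau=\eta r.$$

For $x>0$, the merit function is

$$P(x)=f(x)+\frac1{2\mu}\|c(x)-\mu y^E\|^2+\tau b(x),\qquad b(x)=\sum_{i=1}^n\ln\Big(1+\frac1{x_i}\Big).$$

Up to a constant, the first two terms are the minimum over the dual variables of the merit function of [14]. With $\pi=y^E-c/\mu$, we have $\nabla P=g-J^T\pi+\tau\nabla b$.

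The function $b$ is nonnegative, $[\nabla b]_i=-1/(x_i(1+x_i))$, and $0\preceq\nabla^2b\preceq X^{-2}$. The third derivative of its $i$th term is at most $2/x_i^3$ in magnitude. Hence, if $a=\|X^{-1}p\|\le\frac1{10}$, Taylor's theorem gives

$$\begin{aligned}\big|b(x+p)-b-\nabla b^Tp-\tfrac12p^T\nabla^2b\,p\big|&\le a^3,\\ \big\|X\big(\nabla b(x+p)-\nabla b-\nabla^2b\,p\big)\big\|&\le2a^2.\end{aligned} \tag{2.1}$$

### 2.1. Definition of the search direction

At $x>0$, define the scalars

$$\omega=\max(\eta,\|c\|),\qquad \rho=\tau/\omega,\qquad \gamma=\tau/\rho^2,\qquad \lambda=\gamma+\frac1{\delta r},$$

and the positive-definite matrices

$$E=\gamma I+\frac1\mu J^TJ+\tau X^{-2},\qquad D=\lambda I+\tau X^{-2},\qquad N=D+\frac1\mu J^TJ.$$

We use the scaled norms $|p|_E=(p^TEp/\tau)^{1/2}$ and $|p|_N=(p^TNp/\tau)^{1/2}$. Then $|p|_E\le|p|_N$, and

$$\|p\|\le\rho\,|p|_E,\qquad \|Jp\|\le\sqrt{\mu\tau}\,|p|_E,\qquad \|X^{-1}p\|\le|p|_E. \tag{2.2}$$

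The dual norm $|q|_E^*=|E^{-1}q|_E=\max\{q^Tp/\tau:|p|_E\le1\}$ therefore satisfies

$$|q|_E^*\le\|q\|/\omega,\qquad |J^Tw|_E^*\le\sqrt{\mu/\tau}\,\|w\|,\qquad |q|_E^*\le\|Xq\|/\tau. \tag{2.3}$$

Set $\alpha=\frac1{20}$ and $u=-N^{-1}\nabla P$. The multiplier for the Hessian is

$$y=\pi\ \text{ if } |u|_N\ge1,\qquad y=\pi-Ju/\mu\ \text{ if } |u|_N<1.$$

In the second case the equation $Nu=-\nabla P$ reads

$$g-J^Ty+\tau\nabla b=-Du. \tag{2.4}$$

The model of the change in $P$ is

$$Q(d)=\nabla P^Td+\tfrac12d^TKd,\qquad K=H(x,y)+\frac1\mu J^TJ+\tau\nabla^2b.$$

The direction $d$ is of one of three types.

- *Gauss–Newton step.* If $|u|_N\ge1$, then $d=\alpha u/|u|_N$.
- *Curvature step.* If $|u|_N<1$ and $K+E$ is not positive definite, then $d$ is any vector with $d^T(K+E)d\le0$, $|d|_E=\alpha$ and $\nabla P^Td\le0$. One is obtained from the first nonpositive pivot of a Cholesky factorization.
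- *QP step.* Otherwise, let $\hat d=-(K+2E)^{-1}\nabla P$. If $|\hat d|_E\le\alpha$, then $d=\hat d$ and the step is called *full*. If not, $d=\alpha\hat d/|\hat d|_E$.

In every case $|d|_E\le\alpha$, so $x+d>0$. For a QP step, put

$$\hat y=\pi-3J\hat d/\mu,\qquad \hat H=H(x,y)+\tau\nabla^2b+2\gamma I+2\tau X^{-2}.$$

The equation for $\hat d$ then becomes

$$g+\tau\nabla b+\hat H\hat d=J^T\hat y. \tag{2.5}$$

Thus $(\hat d,\hat y)$ solves (1.3) with $\hat g=g+\tau\nabla b$, $\mu^R=\mu/3$ and $\tilde y=y^E+2c/\mu$.

### 2.2. Definition of the new iterate

Let $e=c(x+d)-c-Jd$ be the linearization error. For a Gauss–Newton step, set $s=0$. For the other steps, set $s=-N^{-1}J^Te/\mu$, which minimizes $s^TDs+\|e+Js\|^2/\mu$. In all cases define $\chi\ge0$ by

$$\chi^2=\frac1\tau\Big(s^TDs+\frac1\mu\|e+Js\|^2\Big). \tag{2.6}$$

Note that $\chi\le\|e\|/\sqrt{\mu\tau}$. If $\chi>\alpha$, the step is rejected. Otherwise the trial point is $x^+=x+d+s$, which is positive because $\|X^{-1}s\|\le\chi$.

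### 2.3. Updating the multiplier estimate

A point $x>0$ is called *centered* if $|\nabla P|_E^*\le\frac12$, with all quantities evaluated at $x$. A stage ends only at a centered point. There we compute $v=-E^{-1}\nabla P$ and

$$\bar y=\pi-Jv/\mu,\qquad \bar z=\max(0,\,-\tau\nabla b-\tau X^{-2}v). \tag{2.7}$$

**Lemma 2.1.** *Let $x$ be centered and $r\le\frac12$. Then $\|g-J^T\bar y-\bar z\|\le\omega$ and $x_i\bar z_i\le\frac32\tau$ for all $i$. If also $\|c\|>\eta$, then $x$ is $\delta'$-infeasible for every $\delta'\ge\delta\max(1,\ \eta+\|g-J^Ty^E\|)$.*

*Proof.* Let $\tilde z=-\tau\nabla b-\tau X^{-2}v$. The equation $Ev=-\nabla P$ gives $g-J^T\bar y-\tilde z=-\gamma v$, whose norm is at most $\gamma\rho/2=\omega/2$. Moreover,

$$x_i\tilde z_i=\tau\Big(\frac1{1+x_i}-\frac{v_i}{x_i}\Big),\qquad \|X^{-1}v\|\le\tfrac12.$$

Hence $x_i\tilde z_i\le\frac32\tau$. If $\tilde z_i<0$, then $x_i>1$ and $|\tilde z_i|\le\tau|v_i/x_i|$. It follows that $\|\bar z-\tilde z\|\le\tau/2\le\omega/2$, which proves the first assertion.

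Now let $\|c\|>\eta$, so that $\omega=\|c\|$ and $\mu\le\delta\|c\|$. Define

$$w=\frac{c+Jv}{\|c\|}=\frac{\mu(y^E-\bar y)}{\|c\|},\qquad z=\frac{\mu\bar z}{\|c\|}.$$

By (2.2), $\|w-c/\|c\|\|\le\frac12\sqrt{r\delta}$. Also, $x_iz_i\le\frac32\delta\tau\le\delta\|c\|$. Finally,

$$J^Tw-z=\frac\mu{\|c\|}\big((g-J^T\bar y-\bar z)-(g-J^Ty^E)\big),$$

which has norm at most $\mu+\delta\|g-J^Ty^E\|$. ∎

### 2.4. Formal statement of the algorithm

An iteration that ends a stage is called an M-iterate, as in [14]. The others are successful (S-iterates) or unsuccessful (U-iterates).

**Algorithm 2.1.**

Input $x_0>0$, $y_{\max}\ge0$ and $0<\epsilon\le\delta\le1$. Let $\eta_0$ be the least number $2^j\epsilon$, $j=0,1,\dots$, that is at least $\max(1,\|c(x_0)\|)$. Set $x=x_0$, $y^E=0$, $\eta=\eta_0$ and $r=\frac12\sqrt\delta$. Repeat the following steps.

1. Compute $d$, $s$ and $\chi$. If $\chi\le\alpha$, set $x^+=x+d+s$.
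2. [M-iterate] If $\chi\le\alpha$, $x^+$ is centered and $P(x^+)\le P(x)+\tau$, then set $x=x^+$ and compute (2.7).
   - If $\|c(x)\|>\eta$ or $\eta=\epsilon$, stop.
   - Otherwise, let $y^E$ be the projection of $\bar y$ onto the ball of radius $y_{\max}$, and replace $(\eta,r)$ by $(\eta/2,\ r/\sqrt2)$.
3. [S-iterate] Else, if $\chi\le\alpha$ and $P(x^+)\le P(x)-\frac14\alpha^2\tau$, set $x=x^+$.
4. [U-iterate] Else, replace $r$ by $r/2$.

An iteration evaluates the problem functions and their first derivatives at no more than two new points, and uses at most one Hessian of the Lagrangian. The only matrices to be factored are $N$, $K+E$, $K+2E$ and $E^+$. No Lipschitz constant is needed.

## 3. Convergence

**Assumption 3.1.** *Both $f$ and $c$ are of class $C^2$ on $\mathbb R^n$.*

**Assumption 3.2.** *The iterates lie in a set $\Omega\subseteq\{x\ge0\}$ for which there are $\Gamma\ge1$ and $\beta\in[0,1]$ with the following property. If $x\in\Omega$, $x'\ge0$, $\|x'-x\|\le1$, and $\phi$ is either $f$ or $w^Tc$ with $\|w\|=1$, then*

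$$|f(x)|\le\Gamma,\quad \|\nabla\phi(x')\|\le\Gamma,\quad \|\nabla^2\phi(x')\|\le\Gamma,\quad \|\nabla^2\phi(x')-\nabla^2\phi(x)\|\le\Gamma\|x'-x\|^\beta.$$

When runs with different tolerances are compared, $\Omega$ is the same for all of them. Assumption 3.1 and bounded iterates, as assumed in [14], imply Assumption 3.2 with $\beta=0$. They imply it with $\beta=1$ if the second derivatives are locally Lipschitz. The set $\Omega$ need not be bounded.

In this section, $C$ denotes a constant, possibly different at each occurrence, that depends only on upper bounds for $\Gamma$, $y_{\max}$, $\|c(x_0)\|$ and $b(x_0)$. The same dependence applies to the constants $\theta_0$ and $\theta$ below. Define

$$\xi=r^{1+\beta}/\mu.$$

The updates preserve the inequality $r\le\frac12\sqrt{\mu/\eta_0}$. Therefore

$$\rho\le r\le\tfrac12\min(1,\sqrt\mu),\qquad r^2\le\xi\mu\le C\xi,\qquad \sqrt{\mu\tau}=\eta\sqrt{r\delta}\le\eta. \tag{3.1}$$

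In addition, $\|y-\pi\|\le\sqrt{\tau/\mu}\le1/\delta\le\omega/\mu$ and $\|\pi\|\le y_{\max}+\omega/\mu$. Hence

$$1+\|y\|\le C\omega/\mu,\qquad \|H(x,y)\|\le C\omega/\mu. \tag{3.2}$$

The first result compares $P$ with its model. Although the Hessian of $P$ may vary rapidly, the error is small on a ball in the norm $|\cdot|_E$.

**Lemma 3.1.** *Let Assumptions 3.1 and 3.2 hold, and suppose that $\chi\le\alpha$. Put $\bar e=c(x^+)-c-Jd$. Then*

$$\|s\|\le\chi\min(\rho,\mu),\qquad \|\bar e\|\le C\chi\sqrt{\mu\tau}, \tag{3.3}$$

*and*

$$P(x^+)\le P(x)+Q(d)+\tau\big(\alpha^3+C(\chi+\xi)\big). \tag{3.4}$$

*Proof.* By (2.6), $\|s\|\le\chi\sqrt{\tau/\lambda}\le\chi\min(\rho,r\sqrt\mu)$, and $r\sqrt\mu\le\mu$. Next,

$$\bar e=(e+Js)+\int_0^1\big(J(x+d+ts)-J\big)s\,dt.$$

The first term has norm at most $\chi\sqrt{\mu\tau}$. The second has norm at most $\Gamma\rho\|s\|\le\Gamma\chi r^2\sqrt\mu\le\Gamma\chi\sqrt{\mu\tau}$, because $r^3\le\eta$. This proves (3.3).

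Let $p=d+s$ and $H=H(x,y)$. Then $\|p\|\le2\alpha\rho$ and $\|X^{-1}p\|\le\alpha+\chi\le\frac1{10}$. As the penalty term is quadratic in $c$, we have the identity

$$P(x^+)-P(x)=L(x^+,y)-L(x,y)+(y-\pi)^T(Jd+\bar e)+\frac{\|Jd+\bar e\|^2}{2\mu}+\tau\big(b(x^+)-b(x)\big).$$

By (3.2), the second-order Taylor expansion of $L(\cdot,y)$ has error at most $C(\omega/\mu)\rho^{2+\beta}\le C\tau\xi$. By (2.1), that of $\tau b$ has error at most $\tau(\alpha+\chi)^3$. From (2.2), (3.2) and (3.3),

$$|p^THp-d^THd|\le C(\omega/\mu)\rho\|s\|\le C\tau\chi,$$

$$\frac1\mu\big|\|Jd+\bar e\|^2-\|Jd\|^2\big|\le C\tau\chi,\qquad \big|p^T\nabla^2b\,p-d^T\nabla^2b\,d\big|\le C\chi.$$

The linear terms sum to

$$\nabla P^Td+(g-J^Ty+\tau\nabla b)^Ts+(y-\pi)^T\bar e.$$

For a Gauss–Newton step the last two terms vanish. Otherwise, by (2.4), they equal $-u^TDs-(Ju)^T\bar e/\mu$. This is at most $C\tau\chi$ by the Cauchy–Schwarz inequality and $|u|_N<1$. Collecting the terms gives (3.4). ∎

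A full QP step may give little decrease in $P$, so we must show that it leads to a centered point. The main error term is

$$\zeta=\big|(J^+-J)^T(\hat y-y)\big|_{E^+}^*.$$

Since $\hat y-y=(Ju-3Jd)/\mu$, we have

$$\|\hat y-y\|\le2\sqrt{\tau/\mu}. \tag{3.5}$$

**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold. There is a constant $\theta_0\in(0,\alpha]$ such that $\chi+\xi\le\theta_0$ implies*

$$0.9\,\omega\le\omega^+\le1.1\,\omega,\qquad X^+\preceq1.1\,X. \tag{3.6}$$

*If, in addition, either the step is not a full QP step or $\zeta\le\theta_0$, then the iteration is not a U-iterate.*

*Proof.* By (2.2), (3.1) and (3.3), $\|c(x^+)-c\|\le(\alpha+C\chi)\eta$. Together with $\|X^{-1}(d+s)\|\le\frac1{10}$, this gives (3.6) for small $\theta_0$.

Next we bound $Q(d)$. The arithmetic–geometric mean inequality and (3.1) give

$$\lambda\ge\frac{2\omega}{r\sqrt\mu}\ge\frac2{\sqrt\xi}\cdot\frac\omega\mu.$$

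For small $\theta_0$, (3.2) then implies $\|H\|\le\lambda$, so that $K\preceq N$. A Gauss–Newton step therefore has $Q(d)\le-\alpha\tau+\frac12\alpha^2\tau$. A curvature step has $Q(d)\le-\frac12d^TEd=-\frac12\alpha^2\tau$. For a QP step, write $d=t\hat d$ with $0<t\le1$. As $K+2E\succ E$,

$$Q(d)\le-\tfrac12t\,\hat d^T(K+2E)\hat d\le-\tfrac12\tau|d|_E^2.$$

Thus $Q(d)\le-\frac12\alpha^2\tau$ for every step other than a full QP step. For such steps and small $\theta_0$, (3.4) yields the decrease required of an S-iterate.

Consider a full QP step. Here $Q(d)\le0$, so $P(x^+)\le P(x)+\tau$ for small $\theta_0$. It remains to show that $x^+$ is centered. Taylor's theorem, (2.1), (3.2) and (3.3) give

$$\begin{aligned}g^+-(J^+)^Ty&=g-J^Ty+Hd+q_1,&\|q_1\|&\le C\omega(\chi+\xi),\\ \tau\nabla b^+&=\tau\nabla b+\tau\nabla^2b\,d+q_2,&\|Xq_2\|&\le\tau(2\alpha^2+C\chi).\end{aligned}$$

Adding these equations and using (2.5), we obtain

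$$\nabla P(x^+)=(J^+)^T(\hat y-\pi^+)+(q_1-2\gamma d)+(q_2-2\tau X^{-2}d)-(J^+-J)^T(\hat y-y),$$

where $\hat y-\pi^+=(\bar e-2Jd)/\mu$. Bound the first three terms by the second, first and third inequalities of (2.3) at $x^+$, respectively. With (3.6), this gives

$$|\nabla P(x^+)|_{E^+}^*\le2\alpha+\frac{2\alpha}{0.9}+1.1(2\alpha+2\alpha^2)+C(\chi+\xi)+\zeta\le\tfrac13+C\theta_0.$$

The right-hand side is at most $\frac12$ for small $\theta_0$, and the iteration is then an M-iterate. ∎

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. There is a constant $\theta>0$ such that no U-iterate occurs when*

$$r\le\theta\min\big\{(\eta\delta)^{1/(1+\beta)},\ (\eta^2\delta)^{1/3}\big\}. \tag{3.7}$$

*Proof.* Condition (3.7) gives $\xi\le\theta^{1+\beta}$ and $r^2/\sqrt{\mu\tau}\le\theta^{3/2}$. For a Gauss–Newton step, $\|d\|^2\le\tau/\lambda\le r^2\mu$. Hence, for every $r$,

$$\chi=\|e\|/\sqrt{\mu\tau}\le\Gamma r^{3/2}\le C\sqrt\xi. \tag{3.8}$$

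For the other steps, $\chi\le\|e\|/\sqrt{\mu\tau}\le\Gamma\rho^2/\sqrt{\mu\tau}\le\Gamma\theta^{3/2}$. Thus $\chi+\xi\le\theta_0$ for small $\theta$. For a full QP step, (2.3), (3.5) and (3.6) give

$$\zeta\le\frac{C\rho\sqrt{\tau/\mu}}{\omega}=\frac{C\rho^2}{\sqrt{\mu\tau}}\le C\theta^{3/2}.$$

The result follows from Lemma 3.2. ∎

The next lemma converts a threshold on the radius into an iteration count.

**Lemma 3.3.** *Let Assumptions 3.1 and 3.2 hold. At the start of every iteration,*

$$-\Gamma\le P(x)\le C(1+\eta/\delta). \tag{3.9}$$

*Suppose that $\bar r$ is a positive function with $\bar r(\eta_0)\le\sqrt\delta$ and $\bar r(\eta/2)\le\bar r(\eta)/\sqrt2$, and that no U-iterate occurs when $r\le\bar r(\eta)$. Then Algorithm 2.1 stops after at most $C/(\epsilon\,\bar r(\epsilon))$ iterations.*

*Proof.* The lower bound in (3.9) holds because $b\ge0$. Let $\eta_j=2^{-j}\eta_0$, and let $B_j$ be the value of $\tau b(x)$ at the start of stage $j$. At that time $\|c\|\le2\eta_j$, so

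$$P\le\Gamma+C\eta_j/\delta+B_j.$$

An S-iterate decreases $P$, and so does a U-iterate, because it reduces $\tau$. The M-iterate increases $P$ by at most $\tau\le\eta_j$. Between stages, $\tau$ is multiplied by $2^{-3/2}$. Therefore

$$B_{j+1}\le2^{-3/2}\big(B_j+C(1+\eta_j/\delta)\big).$$

Since $B_0\le C$ and $1+\eta_j/\delta\le2(1+\eta_{j+1}/\delta)$, induction gives $B_j\le C(1+\eta_j/\delta)$. This proves (3.9).

The inequality $r\ge\frac12\bar r(\eta)$ holds initially, and it is preserved by U-iterates and by changes of stage. Each S-iterate of stage $j$ thus reduces $P$ by at least $\frac18\alpha^2\eta_j\bar r(\eta_j)$. By (3.9), their number is at most

$$\frac{C(1/\eta_j+1/\delta)}{\bar r(\eta_j)}\le\frac{C}{\epsilon\,\bar r(\eta_j)}.$$

These bounds increase geometrically with $j$, and their sum is at most $C/(\epsilon\,\bar r(\epsilon))$. As $r$ never increases, there are at most $\log_2(1/\bar r(\epsilon))$ U-iterates in all. There are at most $1+\log_2(\eta_0/\epsilon)$ M-iterates. ∎

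The main result follows.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\epsilon\le\delta\le1$. Algorithm 2.1 stops after at most*

$$\frac C\epsilon\,\max\big\{(\epsilon\delta)^{-1/(1+\beta)},\ (\epsilon^2\delta)^{-1/3}\big\} \tag{3.10}$$

*iterations, where $C$ depends only on $\Gamma$, $y_{\max}$, $\|c(x_0)\|$ and $b(x_0)$. The final iterate is either*

(i) *an $\epsilon$-KKT point, with multipliers $(\bar y,\bar z)$ such that $x_i\bar z_i\le\epsilon\sqrt{\epsilon\delta}$ for all $i$; or*

(ii) *a $\kappa_0\delta$-infeasible point, where $\kappa_0=2\max(1,\|c(x_0)\|)+\Gamma(1+y_{\max})$.*

*For $\beta=1$ the bound (3.10) equals $C\delta^{-1/3}\epsilon^{-5/3}$.*

*Proof.* Let $\bar r(\eta)$ be the right-hand side of (3.7), with $\theta$ reduced so that $\theta\eta_0\le1$. Both exponents of $\eta$ are at least $\frac12$, and $\bar r(\eta_0)\le\theta\eta_0\sqrt\delta\le\sqrt\delta$. Theorem 3.1 and Lemma 3.3 give (3.10).

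The final iterate is centered. If $\|c\|>\eta$, then (ii) follows from Lemma 2.1 and $\eta\le\eta_0\le2\max(1,\|c(x_0)\|)$. Otherwise $\omega=\eta=\epsilon$, and (i) follows from Lemma 2.1 and $\tau=\epsilon r\le\frac12\epsilon\sqrt{\epsilon\delta}$. For $\beta=1$, the second term in the maximum is the larger because $\epsilon\le\delta$. ∎

With $\delta=\epsilon$, outcome (i) gives $\|r_{\rm opt}(x,\bar y)\|_\infty\le2\epsilon$, which is the stopping test used in the implementation of [14]. For $\beta=1$, this test or the certificate (ii) is thus reached in $O(\epsilon^{-2})$ iterations.

The next result is the counterpart of Corollary 3.1 of [14]. It does not require linear independence.

**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold with $\Omega$ compact. Suppose that $\Omega$ contains no infeasible stationary point, and that the error bound holds at each feasible point of $\Omega$. Then, for every sufficiently small fixed $\delta$, Algorithm 2.1 finds an $\epsilon$-KKT point in*

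$$O\big(\epsilon^{-(2+\beta)/(1+\beta)}+\epsilon^{-5/3}\big)$$

*iterations.*

*Proof.* By Theorem 3.2, it suffices to show that $\Omega$ has no $\delta'$-infeasible point when $\delta'$ is small. Otherwise, there are $x_k\to x^*$ in $\Omega$, with vectors $w_k$ and $z_k$, that satisfy (1.2) for tolerances $\delta_k\to0$.

If $c(x^*)\ne0$, then $z_k$ converges to $J(x^*)^Tc(x^*)/\|c(x^*)\|$. This vector is nonnegative and complementary to $x^*$, so $x^*$ is an infeasible stationary point, contrary to assumption.

If $c(x^*)=0$, let $t_k=\|c(x_k)\|>0$. For large $k$ there is a feasible $\hat x_k$ with $\|\hat x_k-x_k\|\le\kappa t_k$. Since $z_k^T(\hat x_k-x_k)\ge-n\delta_kt_k$, Taylor's theorem gives

$$0=w_k^Tc(\hat x_k)\ge\tfrac12t_k-(n+\kappa)\delta_kt_k-O(t_k^2),$$

which is false for large $k$. ∎

## 4. Error Bounds on the Faces of the Orthant

The exponent $5/3$ comes from the estimate $\chi\le\|e\|/\sqrt{\mu\tau}$, which gives no credit to the correction $s$, and from the corresponding estimate of $\zeta$. Both can be improved under the following condition.

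**Definition 4.1.** The *facewise error bound* holds at a feasible $x^*$ if there are $\kappa>0$ and a neighborhood $U$ of $x^*$ in $\mathbb R^n$ such that, for every $A\subseteq\mathcal A(x^*)$ and $x\in U$,

$$\operatorname{dist}(x,Z_A)\le\kappa\big(\|c(x)\|+\|x_A\|\big),\qquad\text{where } Z_A=\{x'\in\mathbb R^n:c(x')=0,\ x'_A=0\}.$$

For (NP), the relaxed constant rank constraint qualification [19] says that each map $x\mapsto(c(x),x_A)$ has constant rank near $x^*$. It implies the facewise error bound by the constant rank theorem. The converse fails, as is shown by $c(x)=(x_1-1,\ (x_1-1)x_2)$ at $x^*=(1,1)$. If no bound is active, the facewise error bound is just the error bound.

In general, the facewise error bound implies the error bound. Given $x\ge0$ near $x^*$, project it onto $Z_A$ with $A=\emptyset$. While the current point $x'$ has negative components, add their indices to $A$ and project $x'$ onto $Z_A$. Each of these further projections moves the point by at most $\kappa\|x'-x\|$, and there are at most $n$ of them. The result is a feasible point within $\kappa(1+\kappa)^n\|c(x)\|$ of $x$.

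In the rest of this section $\delta$ is fixed, and $C$ may depend on $\delta$ and on the problem, including its dimension.

An error bound restricts the rank of the Jacobian on the solution set (see Behling and Iusem [2]). We need the following consequence of this idea at nearby points.

**Lemma 4.1.** *Let Assumption 3.1 hold, and let the facewise error bound hold at every feasible point of a compact set $\Omega\subseteq\{x\ge0\}$. There are $\sigma>0$ and $\nu>0$ with the following property. Let $x\in\Omega$, $\|c(x)\|\le\nu$ and $0<\eta\le\nu$, and put*

$$A=\{i:x_i<\eta\},\qquad F=\{i:x_i\ge\eta\}.$$

*If $\|x'-x\|\le\nu$, then each singular value of $J_F(x')$ is either at least $\sigma$ or at most $C(\|c(x')\|+\|x'_A\|)$.*

*Proof.* Fix a feasible $x^*\in\Omega$ and a set $A\subseteq\mathcal A(x^*)$ with complement $F$. Take $\hat x\in Z_A$ near $x^*$. Let $p$ be a unit vector with $p_A=0$ and $p_F$ orthogonal to the null space of $J_F(\hat x)$. For small $t>0$, let $x_t$ be a point of $Z_A$ nearest to $\hat x+tp$.

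Then $\|x_t-\hat x\|\le2t$ and $J_F(\hat x)(x_t-\hat x)_F=o(t)$, so that $p^T(x_t-\hat x)=o(t)$. It follows that

$$t-o(t)\le\operatorname{dist}(\hat x+tp,Z_A)\le\kappa t\|J(\hat x)p\|+o(t).$$

Thus every nonzero singular value of $J_F(\hat x)$ is at least $1/\kappa$.

For $x'$ near $x^*$, apply this to a point $\hat x\in Z_A$ nearest to $x'$. The singular values of $J_F(x')$ and $J_F(\hat x)$ differ by at most

$$\|J(x')-J(\hat x)\|\le C\big(\|c(x')\|+\|x'_A\|\big),$$

which is below $1/(2\kappa)$ near $x^*$. The stated alternative therefore holds, for all $A\subseteq\mathcal A(x^*)$, on a ball of some radius $2\nu^*$ about $x^*$. We may assume that the positive components of $x^*$ are at least $2\nu^*$.

Cover the feasible points of $\Omega$ by finitely many of the concentric open balls of radius $\nu^*$. By compactness, every $x\in\Omega$ with $\|c(x)\|$ small lies in one of them. For $\eta\le\nu^*$ we then have $\{i:x_i<\eta\}\subseteq\mathcal A(x^*)$. Taking the worst constants over the cover completes the proof. ∎

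**Lemma 4.2.** *Let Assumptions 3.1 and 3.2 and the hypotheses of Lemma 4.1 hold. There are $\eta_*>0$ and $\xi_*>0$ such that no U-iterate occurs when $\eta\le\eta_*$ and $\xi\le\xi_*$.*

*Proof.* Gauss–Newton steps are covered by (3.8) and Lemma 3.2, so assume that $|u|_N<1$. As $\delta$ is fixed, (3.9) gives $\omega\le C\sqrt\eta$. Also $\rho^2\le r^2\le\eta$. Hence Lemma 4.1 applies for small $\eta_*$. Let $A$ and $F$ be as in that lemma.

By (2.2) and (3.1), $\|Jd\|\le\eta$ and $\|d_A\|\le\eta$. Thus each point $x'=x+td$ with $0\le t\le1$ satisfies

$$\|x'-x\|\le\rho,\qquad \|c(x')\|+\|x'_A\|\le C\omega. \tag{4.1}$$

For any $x'\ge0$ satisfying (4.1), let $\Pi(x')$ be the spectral projector of $S(x')=J_F(x')J_F(x')^T$ for the eigenvalues below $\sigma^2$. Write $\Pi=\Pi(x)$. For small $\eta_*$, Lemma 4.1 gives

$$\|\Pi(x')J_F(x')\|\le C\omega\le\tfrac12\sigma. \tag{4.2}$$

We also have

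$$\|\Pi(x')-\Pi\|\le C\rho. \tag{4.3}$$

This is the Davis–Kahan estimate [7]. Indeed, $T=\Pi(I-\Pi(x'))$ satisfies

$$\tfrac34\sigma^2\|T\|\le\|TS(x')-S(x)T\|\le\|S(x')-S(x)\|\le C\rho,$$

and the same holds with $x$ and $x'$ interchanged.

*Estimate of $\chi$.* Let $J^t=J(x+td)$ and $\Pi^t=\Pi(x+td)$. Then

$$\|J^t_Fd_F\|\le\|Jd\|+\Gamma\|d_A\|+\Gamma\rho^2\le C\eta.$$

Since $e=\int_0^1(J^t-J)d\,dt$, we have

$$\Pi e=\int_0^1\Big(\Pi(J^t_A-J_A)d_A+(\Pi-\Pi^t)J^t_Fd_F+(\Pi^tJ^t_F-\Pi J_F)d_F\Big)dt.$$

By (4.2) and (4.3), $\|\Pi e\|\le C\rho\omega=C\tau$.

Choose $\bar s$ with $\bar s_A=0$, $J_F\bar s_F=-(I-\Pi)e$ and $\|\bar s\|\le\|e\|/\sigma\le C\rho^2$. Then $e+J\bar s=\Pi e$ and $\|X^{-1}\bar s\|\le\|\bar s\|/\eta$. The vector $s$ minimizes (2.6), and $\lambda/\tau=\rho^{-2}+(r^2\mu)^{-1}$. Therefore

$$\chi^2\le C\rho^4\Big(\frac1{\rho^2}+\frac1{r^2\mu}+\frac1{\eta^2}\Big)+\frac{C\tau}\mu\le C(r+\xi)\le C\sqrt\xi.$$

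Hence $\chi+\xi\le\theta_0$ for small $\xi_*$. In particular, (3.6) holds and $x^+$ satisfies (4.1).

*Estimate of $\zeta$.* Consider a full QP step and let $\Delta=\hat y-y$. By (3.5), $\|\Delta\|\le2\sqrt{\tau/\mu}\le C\sqrt r$. Equations (2.4) and (2.5) give

$$J^T\Delta=(H+2\gamma I)d-\lambda u+\tau(\nabla^2b+2X^{-2})d-\tau X^{-2}u.$$

Here $\|Hd\|\le C\tau/\mu\le Cr$, $\gamma\|d\|\le\omega$, and $\lambda\|u\|\le\sqrt{\lambda\tau}\le\omega+\sqrt{\eta/\delta}$. The $F$-components of the last two terms have norm at most $C\tau/\eta=Cr$. Thus $\|J_F^T\Delta\|\le C\sqrt\eta$, and so

$$\|(I-\Pi)\Delta\|\le\|J_F^T\Delta\|/\sigma\le C\sqrt\eta.$$

Let $w=(\Pi^+-\Pi)\Delta$ and $q=(J^+-J)^T\Delta+(J^+)^Tw$. By (4.3), both $\|w\|$ and $\|q\|$ are at most $C\rho\|\Delta\|$. Direct substitution gives

$$q_F=(J_F^+-J_F)^T(I-\Pi)\Delta+(J_F^+)^T\Pi^+\Delta-J_F^T\Pi\Delta,$$

so that $\|q_F\|\le C(\rho\sqrt\eta+\omega\sqrt r)$ by (4.2). Applying (2.3) at $x^+$ and using $\omega\ge\eta$, we find

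$$\zeta\le\frac{\|q_F\|}{\omega^+}+\frac{1.1\,\eta\|q_A\|}{\tau}+\sqrt{\frac\mu\tau}\,\|w\|\le C\Big(\frac r{\sqrt\eta}+\sqrt r\Big)\le C\xi^{1/4}.$$

This is at most $\theta_0$ for small $\xi_*$, and Lemma 3.2 applies. ∎

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold with $\Omega$ compact, and let the facewise error bound hold at every feasible point of $\Omega$. For each fixed $\delta$, Algorithm 2.1 reaches one of the outcomes of Theorem 3.2 in*

$$O\big(\epsilon^{-(2+\beta)/(1+\beta)}\big)$$

*iterations, which is $O(\epsilon^{-3/2})$ for $\beta=1$. The constant depends on $\delta$ and on the problem. If $\Omega$ contains no infeasible stationary point and $\delta$ is sufficiently small, then the final iterate is an $\epsilon$-KKT point.*

*Proof.* Let $\bar r(\eta)=\theta'\eta^{1/(1+\beta)}$, with $\theta'>0$ small, and suppose that $r\le\bar r(\eta)$. If $\eta\le\eta_*$, then $\xi\le\xi_*$, and Lemma 4.2 excludes a U-iterate. If $\eta_*<\eta\le\eta_0$, then the right-hand side of (3.7) is bounded below by a positive constant. For small $\theta'$, Theorem 3.1 then excludes a U-iterate. Lemma 3.3 gives the count. The last assertion follows from Corollary 3.1, since the facewise error bound implies the error bound. ∎

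## 5. A Lower Bound

The first term of (3.10) cannot be improved. We derive this by rescaling a construction of Carmon, Duchi, Hinder and Sidford. The following statement collects the properties of their chain function and their resisting-oracle argument.

**Lemma 5.1** ([4]). *There is an absolute constant $\ell$ such that, for each integer $T\ge1$, there is a dimension $n'$ with the following property. Consider any deterministic method on $\mathbb R^{n'}$ that starts at the origin and obtains the value and all derivatives of a function at each query point. There is a $C^\infty$ function $\varphi$ with $|\varphi|\le12T$, $\|\nabla\varphi\|\le23\sqrt T$, and $\ell$-Lipschitz gradient and Hessian, such that $\|\nabla\varphi\|>1$ at the first $T$ query points.*

Below, an *evaluation* returns $f$, $c$ and all their derivatives at one point. The output point counts as an evaluation.

**Theorem 5.1.** *There is an absolute constant $\Gamma$ with the following property. Let $\beta\in[0,1]$, $0<\epsilon\le\frac1{200}$ and $\epsilon\le\delta\le\frac14$. For every deterministic method there is an instance of (NP), of dimension depending on $\epsilon$, $\delta$ and $\beta$, such that*

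(i) *Assumptions 3.1 and 3.2 hold with $\Omega=\{x\ge0\}$, and $\|c(x_0)\|\le2$ and $b(x_0)\le3$; and*

(ii) *the method needs at least $\frac1{600}\epsilon^{-1}(\epsilon\delta)^{-1/(1+\beta)}-2$ evaluations to find a point that is $\epsilon$-KKT or $\delta$-infeasible.*

*Proof.* Let $h=(\epsilon\delta)^{1/(1+\beta)}$ and $T=\lfloor1/(600\epsilon h)\rfloor$, so that $T\ge1$. For $\varphi$ as in Lemma 5.1, put $G(p)=50\epsilon h\,\varphi(p/h)$. Then $|G|\le1$. With variables $x=(x',x'',t)\in\mathbb R^{n'}\times\mathbb R^{n'}\times\mathbb R$, define

$$f(x)=\arctan t,\qquad c(x)=8\delta\big(t-3-G(x'-x'')\big).$$

Start from $t=3$, with every component of $x'$ and $x''$ equal to $n'$. Then $|c(x_0)|\le2$ and $b(x_0)\le3$. Lemma 5.1 gives

$$\delta\|\nabla G\|\le1150\,\delta\epsilon\sqrt T\le1150,\qquad \delta\|\nabla^2G\|\le50\ell h^\beta\le50\ell,$$

$$\delta\|\nabla^2G(p)-\nabla^2G(p')\|\le50\ell h^\beta\min\big(2,\|p-p'\|/h\big)\le100\ell\,\|p-p'\|^\beta.$$

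This proves (i).

No point is $\delta$-infeasible. Indeed, in (1.2) the scalar $w$ has the sign of $c$, $|w|\ge\frac12$, and $|8\delta w-z_t|\le\delta$. This is impossible if $c<0$. If $c>0$, then $t\ge c/(8\delta)$, so $z_t\le8\delta^2\le2\delta$, and it is again impossible.

At an $\epsilon$-KKT point, $|t-3-G|\le\frac18$, so $1\le t\le5$ and $z_t\le\epsilon$. The $t$-component of (1.1) gives

$$8\delta y\ge\tfrac1{26}-2\epsilon\ge\tfrac1{50}.$$

The remaining components of $g-J^Ty$ are $8\delta y\,(\nabla G,-\nabla G)$. Their distance from the nonnegative orthant is $8\delta y\|\nabla G\|$, which must be at most $\epsilon$. Hence $\|\nabla G\|\le50\epsilon$, that is, $\|\nabla\varphi((x'-x'')/h)\|\le1$.

Each evaluation for (NP) can be simulated by one query of $\varphi$. Apply Lemma 5.1 to the simulated method, with an initial query at the origin. None of the first $T-1$ evaluation points is then an $\epsilon$-KKT point. ∎

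Algorithm 2.1 with tolerances $(\epsilon/\kappa_0,\delta/\kappa_0)$ returns a point of the kind required in Theorem 5.1, within a constant multiple of (3.10). The first term of (3.10) dominates if $\beta\le\frac12$ or if $\delta=\epsilon$. In both cases the order in Theorem 3.2 is therefore optimal among dimension-independent bounds for deterministic methods. This is so even among methods that may do unlimited work between evaluations.

## 6. Summary and Future Work

We have given a regularized SQP method that stops after an explicitly bounded number of iterations under smoothness and boundedness assumptions alone. Each iteration uses at most four Cholesky factorizations. With Lipschitz second derivatives, the count is $O(\epsilon^{-2})$ when the two tolerances are equal and $O(\epsilon^{-5/3})$ when the infeasibility tolerance is fixed. The latter becomes $O(\epsilon^{-3/2})$ when the iterates lie in a compact set at whose feasible points the facewise error bound holds.

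For $\beta=1$ and fixed $\delta$, a gap remains between the general exponent $5/3$ and the lower bound $3/2$. We do not know which, if either, is correct for methods that use a bounded number of factorizations per iteration. The method has not been tested numerically, and its constants were chosen for ease of analysis. It would also be useful to obtain the same bounds with the simple bounds kept in the QP subproblem, which would allow active-set warm starts.
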